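# Variance and Asymptotic Normality of Shape Restricted Regression Based on Multivariate Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over Bernstein polynomials with linearly restricted coefficients gives a smooth estimate of a monotone ($q=1$) or coordinatewise convex ($q=2$) function of $d$ predictors. Its rate of convergence, variance function and sampling distribution were left open when it was proposed. This article studies them on interior regions where the shape restriction is strict and the regression function has smoothness $s>q$. We assume a locally regular design, errors with all moments, a large polynomial bound on the coefficients, and degree $N=n^{a+o(1)}$ with $a<2/(2q+d)$. A suitable degree gives the optimal squared-error rate $n^{-2s/(2s+d)}$ for every $s>q$. If $a>2/(2s+d)$, then: (i) the estimator is asymptotically normal about the true value, with an explicit variance of order $(N\log n)^{d/2}/n$, at every point of the region when $d\le2$ and outside a set of polynomially small measure when $d\ge3$; (ii) the weighted bootstrap is consistent in the same sense; and (iii) for errors satisfying a Poincaré inequality, the variance formula and normality about the conditional mean hold at every point of the region in every dimension.

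**Key Words:** Asymptotic Normality, Bernstein Polynomial, Bootstrap, Multivariate Predictors, Shape Restricted Regression.

## 1 Introduction

A regression surface is often known to be monotone or convex in each predictor. One then wants a smooth estimate that respects this knowledge, together with a standard error. Wang and Ghosh (2011) supplied the estimate. They restricted the coefficients of a multivariate Bernstein polynomial by linear inequalities, computed the least squares fit by quadratic programming, and studied its consistency. They left open the rate of convergence, the variance function and the sampling distribution, and suggested trying the bootstrap.

For least squares without a sieve, pointwise limits are classical with one predictor and are not normal (Brunk 1970; Groeneboom, Jongbloed and Wellner 2001). The ordinary bootstrap can fail in such problems (Sen, Banerjee and Woodroofe 2010). With several predictors, Han and Zhang (2020) obtained nonstandard limits for a block max-min estimator.

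Less is known about Bernstein sieves. Tenbusch (1997) proved normality for a Bernstein smoother that is linear and unrestricted. Wang and Ghosh (2012) studied consistency of the restricted univariate fit. Ghosal et al. (2022) extended the method to functional regression, and formed intervals by projecting an assumed normal limit of the unrestricted coefficients. We know of no limit law for the restricted fit when the degree grows as a power of the sample size.

In this article we show that the inequalities act as a sharp frequency filter. Where the shape restriction is strict, the fit has the variance of a Chebyshev series estimator with frequencies in the Euclidean ball of radius
$$K=\{N\log(n/N^{q+d/2})\}^{1/2}.$$
Thus the effective dimension is of order $(N\log n)^{d/2}$, although there are $(N+1)^d$ coefficients. Under the conditions of Section 2.2, this yields optimal interior rates for all smoothness orders $s>q$. With undersmoothing it also yields a normal limit and a valid bootstrap. These hold at every point of the region for one or two predictors. For more predictors we must either omit a set of measure $O(n^{-c})$ or, for the normal limit, assume a Poincaré inequality and center at the conditional mean.

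Several ingredients have precedents. Lorentz (1963) showed that polynomials with positive Bernstein coefficients can approximate beyond second order. The Gaussian decay in frequency that we use is visible in the eigenvalues found by Derriennic (1981), and the notion of Euclidean degree is due to Trefethen (2017). Regularization by positivity is known for mixture likelihoods (Polyanskiy and Wu 2020; Han, Shen and Wu 2026), and Lambert and Tierney (1984) proved normality of fitted Poisson mixture probabilities. Closest in technique is the work of Han, Martínez León and Qian (2026), who perturb a univariate mixing distribution locally to bound local risk up to logarithmic factors. Our weighted inequality is of that kind, and in the spirit of Combes and Thomas (1973). To control the bias with several predictors, we compare the fit with one computed from a translated sample. The boundary cost in that comparison resembles the one in Aizenman and Wehr (1990).

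Section 2 describes the estimator and the conditions. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 The Restricted Estimator and Its Linear Approximation

### 2.1 The Sieve

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in[0,1]^d$ and
$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i=\sigma(X_i)\xi_i .$$
Fix $q\in\{1,2\}$. Let $\mathcal F$ be the class of continuous functions that are nondecreasing ($q=1$) or convex ($q=2$) in each coordinate. For an array $\beta$ indexed by $\{0,\dots,N\}^d$, put
$$B\beta(x)=\sum_k\beta_kb_k(x),\qquad b_k(x)=\prod_{j=1}^d\binom N{k_j}x_j^{k_j}(1-x_j)^{N-k_j}.$$
Let $\Delta_j$ be the forward difference in $k_j$. The sieve of Wang and Ghosh (2011) is
$$\mathcal F_N=\Big\{B\beta:\ \Delta_j^q\beta\ge0\ (j=1,\dots,d),\ \sum_k|\beta_k|\le L_N\Big\}.$$
The estimator $m_N=B\hat\beta$ is any measurable minimizer of $\sum_i\{Y_i-f(X_i)\}^2$ over $\mathcal F_N$. Uniqueness is not needed.

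The bootstrap estimator $m_N^*$ minimizes $\sum_iV_i\{Y_i-f(X_i)\}^2$ over $\mathcal F_N$. The weights $V_i\ge0$ are i.i.d. and independent of the data, with mean one, variance one and all moments finite. Exponential weights give the Bayesian bootstrap of Rubin (1981).

### 2.2 Regularity Conditions

Let $U\subset(0,1)^d$ be a closed cube, and let $U_0$ be a compact subset of its interior.

**(C1)** The function $m$ belongs to $\mathcal F$ and is Hölder continuous of some order. On $U$ it has Hölder smoothness $s>q$, and $\partial^qm/\partial x_j^q>0$ for every $j$.

**(C2)** The design has a bounded density $p$, and $\sigma$ is bounded. Both are positive and Hölder continuous on $U$. The error $\xi_i$ is independent of $X_i$, with mean zero, variance one and all moments finite.

**(C3)** The degree is nonrandom, $N=n^{a+o(1)}$ with $0<a<2/(2q+d)$, and $N\log n\ge cn^{2/(2s+d)}$. Also $n^5\le L_N\le n^C$.

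A very large $L_N$ is what Wang and Ghosh recommend for computation. Throughout, $c$ and $C$ are positive constants that may change between occurrences, $\lesssim$ hides such a constant, and $n$ is sufficiently large.

### 2.3 A Series with Spherical Cutoff

Define
$$\Lambda=\log\frac n{N^{q+d/2}},\quad K=\sqrt{N\Lambda},\quad r=\sqrt{\frac\Lambda N},\quad \nu=\sqrt{\frac{K^d}n},\quad \eta=\frac{\log\Lambda}\Lambda .$$
Under (C3),
$$\Lambda\asymp\log n,\qquad Kr=\Lambda,\qquad \nu e^{\Lambda/2}=N^{-q/2}\Lambda^{d/4},\qquad K^{-s}\lesssim\nu\le n^{-c}N^{-q/2}.\tag{2.1}$$

The substitution $x_j=\sin^2(\theta_j/2)$ identifies functions on the cube with coordinatewise even functions on the torus. Let $\mathcal P_D$ consist of the polynomials whose frequencies $\omega\in\mathbb Z^d$ have Euclidean length $|\omega|\le D$.

Let $\mu$ be the image of the uniform distribution on the torus. The design density with respect to $\mu$ is $p_\mu(x)=p(x)\prod_j\pi\sqrt{x_j(1-x_j)}$. If $x,y$ have angles $\theta,\theta'\in[0,\pi]^d$, put
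$$\Pi_K(x,y)=\sum_{|\omega|\le K}\prod_j\cos(\omega_j\theta_j)\cos(\omega_j\theta'_j),\qquad Z_n(x)=\frac1{np_\mu(x)}\sum_i\varepsilon_i\Pi_K(x,X_i).$$
The variance function will be
$$\sigma_n^2(x)=\frac{\sigma^2(x)\,\{N\log(n/N^{q+d/2})\}^{d/2}}{n\,p(x)\,(4\pi)^{d/2}\,\Gamma(1+d/2)\prod_j\sqrt{x_j(1-x_j)}}.\tag{2.2}$$

## 3 Asymptotic Properties

Two properties of the Bernstein basis, valid under (C3), locate the cutoff. The exponents in them match.

**Property 3.1.** *Let $f\in\mathcal P_D$ with $D\le2K$. In any degrees $N_1,\dots,N_d\in\{N-2,N-1,N\}$, the Bernstein coefficients of $f$ are bounded in absolute value by*
$$C(1+D^2/N)^{d/2}e^{D^2/(2N)}\|f\|_\infty .$$

**Property 3.2.** *Fix an integer $A\ge0$ and a constant $C_1\ge1$. For $z\in[0,1]^d$ and $\ell\ge r$, let*
$$w(x)=(1+|x-z|^2/\ell^2)^{-A}.\tag{3.1}$$
*If $|\alpha_k|\le w(k/N)$ for all $k$ and $K\le D\le C_1K$, then some $f\in\mathcal P_D$ satisfies*
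$$|B\alpha-f|\le C\Lambda^{2A+d}e^{-D^2/(2N)}w .$$

Strictness leaves room of order $N^{-q}$ in each inequality. Up to logarithms, a component of size $\nu$ and frequency $D$ needs room $\nu N^{-q/2}e^{D^2/(2N)}$. By (2.1), the two balance at $D=K$.

The next lemma makes this precise. We say that $\xi$ satisfies a *Poincaré inequality* if $\operatorname{Var}f(\xi)\le C\,\mathbf Ef'(\xi)^2$ for all smooth $f$. Normal errors, and all log-concave errors, have this property. Write $\mathbb X=(X_1,\dots,X_n)$.

**Lemma 3.1.** *Assume (C1)–(C3), and let $R_n=m_N-m-Z_n$.*

*(a) $\mathbf E\int_{U_0}R_n^2\,dx\lesssim\eta\nu^2+K^{-2s}$.*

*Suppose in addition that $a>2/(2s+d)$.*

*(b) If $\xi$ satisfies a Poincaré inequality, then $\sup_{x\in U_0}\mathbf E\operatorname{Var}\{R_n(x)\mid\mathbb X\}\lesssim\eta\nu^2$.*

*(c) $\sup_{x\in U_0}\mathbf ER_n(x)^2\lesssim\nu^2\{\eta+\Lambda^{d-5/2}(\log\Lambda)^3\}$.*

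*(d) There is a nonrandom set $\mathcal N_n$ of Lebesgue measure $O(n^{-c})$ such that $\mathbf ER_n(x)^2\lesssim\eta\nu^2$ uniformly on $U_0\setminus\mathcal N_n$.*

*Parts (a), (c) and (d) also hold for $m_N^*$, with $V_i\varepsilon_i$ in place of $\varepsilon_i$ in $Z_n$.*

We take $\mathcal N_n$ to be the union of the two exceptional sets when $d\ge3$, and empty when $d\le2$.

**Theorem 3.1 (rate).** *Assume (C1)–(C3). In every dimension,*
$$\mathbf E\int_{U_0}(m_N-m)^2dx\lesssim\frac{(N\log n)^{d/2}}n+(N\log n)^{-s}.$$
*In particular, $N\asymp n^{2/(2s+d)}/\log n$ gives the rate $n^{-2s/(2s+d)}$.*

This is the optimal rate for smoothness $s$ (Stone 1982), with no logarithmic loss. The order $1/N$ bias of the classical Bernstein operator therefore does not limit the restricted fit.

**Theorem 3.2 (variance and distribution).** *Assume (C1)–(C3) and $a>2/(2s+d)$.*

*(a) If $d\le2$, then at every $x\in U_0$,*
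$$\frac{m_N(x)-m(x)}{\sigma_n(x)}\xrightarrow{\ d\ }N(0,1),\qquad\frac{\mathbf E\{m_N(x)-m(x)\}^2}{\sigma_n^2(x)}\to1 .$$

*(b) In every dimension, the same conclusions hold along every sequence $x_n\in U_0\setminus\mathcal N_n$.*

*(c) If $\xi$ satisfies a Poincaré inequality, then in every dimension and at every $x\in U_0$,*
$$\frac{m_N(x)-\mathbf E\{m_N(x)\mid\mathbb X\}}{\sigma_n(x)}\xrightarrow{\ d\ }N(0,1),\qquad\frac{\operatorname{Var}\{m_N(x)\mid\mathbb X\}}{\sigma_n^2(x)}\xrightarrow{\ P\ }1 .$$

**Theorem 3.3 (bootstrap).** *Assume (C1)–(C3) and $a>2/(2s+d)$. Along every sequence $x=x_n\in U_0\setminus\mathcal N_n$, and hence at every $x\in U_0$ when $d\le2$,*
$$\sup_t\big|\mathbf P\{m_N^*(x)-m_N(x)\le t\mid\text{data}\}-\mathbf P\{m_N(x)-m(x)\le t\}\big|\xrightarrow{\ P\ }0 .$$

*Proof.* Lemma 3.1 reduces the three theorems to statements about sums of independent variables. The details are in Appendix A.6. $\square$

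As an example, take bivariate monotone regression. The conditions on $a$ become $1/(s+1)<a<1/2$, and
$$\sigma_n^2(x)=\frac{\sigma^2(x)\,N\log(n/N^2)}{4\pi n\,p(x)\sqrt{x_1(1-x_1)x_2(1-x_2)}} .$$
The test function $x_1^{1/3}x_2^{2/3}$ of Wang and Ghosh (2011) satisfies (C1) on every interior cube and for every $s$. For this function, every $0<a<1/2$ is allowed.

## 4 Discussion

The rank of the restriction matrix does not enter (2.2). The restrictions enter only through their order $q$, inside a logarithm, and the size of the derivatives of $m$ has no first-order effect. The range of $a$ reaches the exponent at which this logarithm changes sign.

One case remains unresolved. For $d\ge3$ we have not proved that the bias is $o(\sigma_n)$ at a prescribed point. Lemma 3.1 proves this outside $\mathcal N_n$, and bounds the error at every point of $U_0$ by $\sigma_n$ times a power of $\log n$. The results also do not cover boundary points, regions where the restriction is not strict, joint convexity, or a degree chosen by cross-validation.

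## Appendix A: Proofs

### A.1 Proof of Property 3.1

For real $\theta,y$ and $z=\sin^2\{(\theta+iy)/2\}$,
$$2|z|=\cosh y-\cos\theta,\qquad2|1-z|=\cosh y+\cos\theta.\tag{A.1}$$
Let $\beta$ be the coefficient array of $f$, and fix $k$. Put $x_j=k_j/N_j$, $\lambda_j=1-x_j+x_je^{it_j}$ and $z_j=x_je^{it_j}/\lambda_j$. Then
$$f(z)\prod_j\lambda_j^{N_j}=\sum_l\beta_lb_l(x)e^{il\cdot t},$$
so $\beta_kb_k(x)$ is a Fourier coefficient of the left side.

Write $z_j=\sin^2\{(\theta_j+iy_j)/2\}$. Since $|z_j|+|1-z_j|=1/|\lambda_j|$, equation (A.1) gives $|\lambda_j|=1/\cosh y_j$. Bernstein's growth inequality for functions of exponential type gives $|f(z)|\le e^{D|y|}\|f\|_\infty$. Also $\prod_j\cosh y_j\ge\cosh|y|$, because $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at zero. With $\delta=(2+D^2/N)^{-1}$ and $N'=(1-\delta)(N-2)$, we obtain
$$|\beta_k|\le\|f\|_\infty\ \sup_{y\ge0}\frac{e^{Dy}}{(\cosh y)^{N'}}\ \prod_j\frac{\int_{-\pi}^\pi|\lambda_j|^{\delta(N-2)}dt_j}{2\pi\,b_{k_j}(x_j)} .$$

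The Legendre transform of $\log\cosh$ at $u\in[0,1]$ is at most $u^2/2+u^4$. Hence the supremum is at most $Ce^{D^2/(2N)}$. Since $|\lambda_j|^2=1-4x_j(1-x_j)\sin^2(t_j/2)$, the $j$th integral is at most $C\{1+\delta Nx_j(1-x_j)\}^{-1/2}$. Stirling's formula gives $b_{k_j}(x_j)\ge c\{1+Nx_j(1-x_j)\}^{-1/2}$. The product is therefore at most $C\delta^{-d/2}$. $\square$

### A.2 Proof of Property 3.2

The weight satisfies
$$w(x')\le Cw(x)(1+|x-x'|/\ell)^{2A}.\tag{A.2}$$
Binomial moment bounds and $\ell\ge N^{-1/2}$ then give $\sum_kw(k/N)b_k(x)\le Cw(x)$.

Regard $F=B\alpha$ as a function of $\theta$. By (A.1), the modulus of $b_k$ at $\theta-iy$ equals $b_k(x')\prod_j\cosh^Ny_j$, where $x'_j=(1-\cos\theta_j/\cosh y_j)/2$. Since $|x'-x|\le|y|^2$,
$$|F(\theta-iy)|\le Cw(x)(1+N|y|^2)^{2A}e^{N|y|^2/2}.$$

Choose a smooth, coordinatewise even function $\psi$ supported in $[-1,1]^d$ with $\sum_{l\in\mathbb Z^d}\psi(\cdot-l)=1$. Let $F_l$ be the result of applying the Fourier multiplier $\psi(r\omega-l)$ to $F$. With $y=l/(rN)$, it is also the result of applying to $F(\cdot-iy)$ the multiplier
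$$e^{-|l|^2/\Lambda}\,\psi(r\omega-l)\,e^{-(r\omega-l)\cdot l/\Lambda}.$$
For every $J$, the kernel of this multiplier is bounded by $Ce^{(-|l|^2+C|l|)/\Lambda}r^{-d}(1+|\theta|/r)^{-J}$. Using (A.2) and $\ell\ge r$,
$$|F_l|\le Cw\,(1+|l|^2/\Lambda)^{2A}\exp\{-|l|^2/(2\Lambda)+C|l|/\Lambda\}.$$
Let $f$ be the sum of the $F_l$ with $|l|\le rD-\sqrt d$. Then $f\in\mathcal P_D$. Summing the bound over the remaining $l$ proves the claim, because $\Lambda\le rD\le C_1\Lambda$ and $(rD)^2/\Lambda=D^2/N$. $\square$

### A.3 Proof of Lemma 3.1(a)

We treat $m_N$ and $m_N^*$ together, taking $V_i=1$ for the former. Let $\mu_n=n^{-1}\sum_iV_i\delta_{X_i}$, with inner product $\langle\cdot,\cdot\rangle_n$ and seminorm $\|\cdot\|_n$. Write $[f]$ for the coefficient array of $f$ in degree $N$. Unmarked integrals are with respect to $\mu$, and $\|f\|_\Omega^2=\int\Omega f^2$. The notation $O(n^{-\infty})$ means $O(n^{-J})$ for every $J$.

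We shall choose large constants $A,C_1,M,C_0$, in this order. A term is *negligible* if it is $O(n^{-J})$, where $J$ can be made arbitrarily large by the choice of $A$ and then $C_1$. We make all such terms smaller than $n^{-10}$ and omit them from displays.

Every coefficient array of a fitted function or perturbation below is bounded by $5L_N$. By Property 3.2 with constant weight, its polynomial is within $n^{-J}$ of $\mathcal P_{C_1K}$, where $J$ is as large as we wish relative to $A$. The difference has degree at most $N$ in each variable, so its derivatives of order at most $2A+2$ are similarly small. We may therefore treat these polynomials as members of $\mathcal P_{C_1K}$ at negligible cost, also in the weighted norms used below.

**Step 1: a crude global bound.** Let $f_0=\sum_km(k/N)b_k$. Then $f_0\in\mathcal F_N$ and $\|f_0-m\|_\infty\le n^{-c}$. Least squares gives
$$\|m_N-f_0\|_n^2\le2\langle\varepsilon+m-f_0,\,m_N-f_0\rangle_n .$$
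Condition on the design and weights, and take a $\mu_n$-orthonormal basis of $\mathcal P_{C_1K}$. It has $O(K^d)$ elements. Each coordinate of $\varepsilon$ in this basis has all conditional $L^J$ norms of order $(\max_iV_i/n)^{1/2}$. Hence $\|m_N-f_0\|_n\le n^{-c_1}$ with probability $1-O(n^{-\infty})$, where $c_1>0$ does not depend on the four constants.

Take $t_0=n^{-c_2}$, with $c_2>0$ so small that $t_0\ge r$ and $t_0^{2q+d}\ge n^c(n^{-2c_1}+\nu^2\Lambda^2)$. Put $\rho=t_0^{1/3}$. Fix $x_0\in U_0$ and write $I(t)=x_0+[-t,t]^d$. All bounds will be uniform in $x_0$.

**Step 2: smoothing operators.** Put $\tau=C_0\eta K$. Then
$$(K\pm\tau)^2/(2N)=\Lambda/2\pm C_0\log\Lambda+o(1),\qquad1/\tau\le r.\tag{A.3}$$
Using one fixed smooth cutoff profile, define radial Fourier multipliers with values in $[0,1]$ as follows:

- The symbol of $P$ falls from one to zero on $K-2\tau\le|\omega|\le K-\tau$.
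- The symbol of $Q$ does so on $K+\tau\le|\omega|\le K+2\tau$.
- The symbol of $S_D$ does so on $D/2\le|\omega|\le D$.

Let $S=S_{8C_1K}$ and $H=Q-P$. These operators have symmetric kernels with respect to $\mu$, through which they also act on measures. Summation by parts gives, for $T\in\{P,Q,S\}$, every multi-index $i$ and every $J$,
$$|\partial_\theta^iT(x,y)|\lesssim K^{d+|i|}(1+\tau|\theta-\theta'|)^{-J}.\tag{A.4}$$
For $S_D$ the same bound holds with $D$ in place of both $K$ and $\tau$. The symbol of $H$ is supported on $O(\eta K^d)$ frequencies, and its differences of order $i$ are $O(\tau^{-i})$. Parseval's identity therefore gives
$$\int H(x,y)^2(1+\tau|x-y|)^{2A}d\mu(y)\lesssim\eta K^d.\tag{A.5}$$

Let $p_0=p_\mu(x_0)$ and $e=n^{-1}\sum_iV_i\varepsilon_i1\{X_i\in I(3\rho)\}\delta_{X_i}$. Let $\mathcal E$ be the event on which the bound of Step 1 holds, $n^{-1}\sum_iV_i(1+Y_i^2)\le C$, and
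$$\|Pe\|_\infty+\|Qe\|_\infty+\|Se\|_\infty\le\nu\Lambda,\quad\sup_x\int|S(x,y)|d\mu_n(y)\le C,\quad\sup_{I(2\rho)}|S\mu_n-p_0|\le n^{-c}.$$
Then $\mathbf P(\mathcal E^c)=O(n^{-\infty})$. To see this, truncate $V_i$ and $\xi_i$ at a small power of $n$, and apply Bernstein's probability inequality on a grid of polynomial size. The kernel sums have variance $O(\nu^2)$, and their summands are at most $\nu^2$ times that small power.

We work on $\mathcal E$. Its complement contributes $O(n^{-\infty})$ to all expectations below, since $|m_N|\le L_N$ and the linear statistics have polynomially bounded moments.

If $F\in\mathcal P_{4C_1K}$ is negligible outside $I(2\rho)$, then $F=SF$ gives
$$\int F\,d\mu_n=p_0\int F+O(n^{-c})\int|F|,\qquad\int|F|\,d\mu_n\lesssim\int|F|,\qquad\langle\varepsilon,F\rangle_n=\int F\,Se.\tag{A.6}$$

**Step 3: a locally feasible approximation.** Suppose that $F\in\mathcal P_{K-\tau+2A}$, that $\|F\|_\infty\le\nu\Lambda^{d+4}$, and that $F=O(n^{-\infty})$ outside $U$. For $C_0$ large,
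$$|\Delta_j^i[F]|\le\Lambda^{-1}N^{-(q+i)/2},\qquad0\le i\le q.\tag{A.7}$$
Indeed, $\|\partial_{x_j}^iF\|_\infty\lesssim K^i\nu\Lambda^{d+4}$, by Bernstein's derivative inequality in the interior and Markov's inequality on the end intervals. This derivative has Bernstein coefficients $N(N-1)\cdots(N-i+1)\Delta_j^i[F]$. Now apply Property 3.1, (A.3) and (2.1).

Let $m_T$ be the Taylor polynomial of $m$ at $x_0$ of degree $\lceil s\rceil-1$. Let $\bar m$ be $m-m_T$ multiplied by a smooth cutoff at scale $\rho$, equal to one on $I(4\rho)$ and supported in $I(5\rho)$. Its Hölder norm of order $s$ is bounded, and its $C^q$ norm is $O(\rho^{s-q})$. In particular, $\|\bar m-S_D\bar m\|_\infty\lesssim D^{-s}$. Define
$$m^\circ=m_T+S_{K/2}\bar m,\qquad G=Pe/p_0,\qquad g=m^\circ+G,\qquad u=m_N-g,\qquad\gamma=[u].$$
Then $|m-m^\circ|\lesssim K^{-s}$ on $I(4\rho)$, and
$$N^q\Delta_j^q[m^\circ]_k=\partial_j^qm(x_0)+O(n^{-c}),\qquad k/N\in I(\rho).\tag{A.8}$$
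To check (A.8), split $m^\circ$ into three terms.

- The polynomial $m_T$ has fixed degree and contributes $\partial_j^qm(x_0)+O(\rho+1/N)$.
- The term $S_{\sqrt N}\bar m$ contributes $O(\rho^{s-q})$, by Property 3.1 applied to its $q$th derivative.
- The term $(S_{K/2}-S_{\sqrt N})\bar m$ has size $O(\nu\Lambda^{s/2})$. It contributes $O(n^{-c})$ by the proof of (A.7), with $e^{\Lambda/8}$ in place of $e^{\Lambda/2}$.

Since (A.7) applies to $G$, the array $[g]$ is bounded and
$$c\le N^q\Delta_j^q[g]_k\le C,\qquad k/N\in I(\rho).\tag{A.9}$$
Finally, apply (A.6) to the square of $(m_N-f_0)S_K1_{I(3\rho/2)}$. With Step 1, this gives
$$\int_{I(\rho)}u^2dx\le t_0^{2q+d}.\tag{A.10}$$

**Step 4: optimality.** Call an array $\alpha$ *admissible* if $|\alpha|\le1$ and every $\Delta_j^q(\hat\beta+\alpha)$ has negligible negative part. For such an array,
$$\langle Y-m_N,B\alpha\rangle_n\le n^{-2}.\tag{A.11}$$
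Indeed, add a negligible multiple of $\sum_jk_j^q$ to $\hat\beta+\alpha$, and multiply by $L_N/\{L_N+2(N+1)^d\}=1-O(n^{-3})$. The result is feasible. The first-order condition for least squares gives (A.11), since $\|Y-m_N\|_n\le\|Y\|_n\le C$.

**Step 5: a local inequality.** Put $t_*=N^{-1/2}\log\Lambda$. For $t_*\le t\le t_0$, say that $\mathcal C(t)$ holds on a cube $I\subset I(\rho)$ if
$$|\Delta_j^i\gamma_k|\le Ct^{q-i}N^{-i}\qquad(k/N\in I,\ 0\le i<q,\ 1\le j\le d).$$
Assume this. Let $\bar t=\max(t,r)$ and $M\bar t\le\ell\le\rho^2$. Take the weight (3.1), with center $z$ at distance at least $c\rho$ from the complement of $I$. Then $w$ is negligible outside $I$, and $\int w\lesssim\ell^d$. Write $W=1/w$ and $w_k=w(k/N)$, and put
$$v=B(w\gamma),\qquad\Psi=\langle Y-m_N,v\rangle_n .$$
We claim that
$$\|u\|_w^2+|\Psi|\lesssim\Gamma_n:=\|He\|_w^2+\ell^d\{K^{-2s}+\nu^2\Lambda^{-1}(\bar t/r)^q\}.\tag{A.12}$$

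First, $|\Delta_j^iw_k|\lesssim(N\ell)^{-i}w_k$. The discrete product rule gives, on $I$,
$$\Delta_j^q(\hat\beta-w\gamma)=(1-w)\Delta_j^q\hat\beta+w\{\Delta_j^q[g]+O(N^{-q}t/\ell)\}\ge cwN^{-q}\tag{A.13}$$
when $M$ is large. Elsewhere the perturbation is negligible. Thus $-w\gamma$ is admissible, and $\Psi\ge-n^{-2}$.

Second, we compare $u$ with $Wv$. The identity $x_j(1-x_j)\partial_{x_j}b_k=(k_j-Nx_j)b_k$ shows that multiplying coefficients by $(k_j/N-z_j)/\ell$ is the operator
$$\mathcal Z_j=\frac{x_j-z_j}\ell+\frac{\sin\theta_j}{2N\ell}\,\partial_{\theta_j}.$$
Hence $\mathcal W=(1+\sum_j\mathcal Z_j^2)^A$ multiplies coefficients by $1/w_k$. It maps $\mathcal P_D$ into $\mathcal P_{D+2A}$, and expansion gives
$$|\mathcal WF-WF|\lesssim W\Big\{\frac{|F|}{N\ell^2}+\sum_{1\le|i|\le2A}\frac{|\partial_\theta^iF|}{(N\ell)^{|i|}}\Big\}.\tag{A.14}$$
For $F\in\mathcal P_{C_1K}$, the identity $F=SF$, (A.2) and Young's inequality give
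$$\|\partial_\theta^iF\|_\Omega\lesssim K^{|i|}\|F\|_\Omega,\qquad\Omega\in\{w,W\}.\tag{A.15}$$
The constants do not depend on $M$, and $K/(N\ell)\le1/M$. So for $M$ large and every array with $|\alpha|\le5L_N$,
$$\|B\alpha-W\,B(w\alpha)\|_w\le\tfrac1{10}\|B(w\alpha)\|_W .$$
Consequently,
$$\|B\alpha\|_w^2\asymp\|B(w\alpha)\|_W^2\asymp\int B\alpha\cdot B(w\alpha).\tag{A.16}$$
With (A.6), this gives $\langle u,v\rangle_n\ge c\|v\|_W^2$.

Third, apply Property 3.2 with $D=K+\tau$ to the part of $w\gamma$ on $I$. By (A.2)–(A.4), the operator $Q$ enlarges a pointwise bound proportional to $w$ by at most $C\Lambda^d$. Therefore, for $C_0$ large,
$$|v-Qv|\lesssim t^q\Lambda^{2A+2d-C_0}e^{-\Lambda/2}w\le\nu\Lambda^{-2}(\bar t/r)^qw.\tag{A.17}$$
We have $\langle\varepsilon,v\rangle_n=\int v\,Qe+\int(v-Qv)Se$ and $\int|v|\lesssim\ell^{d/2}\|v\|_W$. Insert these bounds and (A.6) into
$$\Psi+\langle u,v\rangle_n=\langle\varepsilon,v\rangle_n-\langle G,v\rangle_n+\langle m-m^\circ,v\rangle_n .$$
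The leading noise terms combine to $\int v\,He$, and we obtain
$$\Psi+c\|v\|_W^2\le C\Gamma_n^{1/2}\|v\|_W+C\Gamma_n .$$
Since $\Psi\ge-n^{-2}\ge-\Gamma_n$, this proves (A.12).

**Step 6: from the function to its coefficients.** Suppose that the mean of $u^2$ over each cube of side $t$ in $I$ is at most $t^{2q}$. Suppose also that either $t\ge r$, or $t=t_*$ and $\mathcal C(r)$ holds on $I$. We show that $\mathcal C(t)$ holds at distance $C\bar t$ or more from the boundary of $I$, with a constant independent of $M$.

The value $u(x)$ is the mean of $\gamma$ at a binomial index with mean $Nx$. By Hoeffding's inequality, indices farther than $CNt$ from $Nx$ contribute $o(t^q)$. When $t\ge r$, this uses $|\gamma|\le5L_N$. When $t=t_*$, it also uses $\mathcal C(r)$ for indices within $CNr$. Every cube of side $t$ contains a point where $|u|\le t^q$. Thus every cube of side $Ct$ contains a grid point where $\gamma\le Ct^q$ and a grid point where $\gamma\ge-Ct^q$.

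If $q=1$, then $\gamma_l+C\sum_jl_j/N$ is locally nondecreasing by (A.9). Comparing $k$ with such grid points above and below it gives $|\gamma_k|\le Ct$.

If $q=2$, draw $x$ uniformly from the cube of side $t$ centered at $k/N$, and then draw a binomial index $\mathbf l$ with mean $Nx$. Its coordinates are independent, with means $k_j$ and variances $O(N^2t^2)$. Jensen's inequality gives $\hat\beta_k\le\mathbf E_{\mathbf l}\hat\beta_{\mathbf l}$. Expanding one coordinate at a time and using (A.9) gives $\mathbf E_{\mathbf l}[g]_{\mathbf l}\le[g]_k+Ct^2$. Hence $\gamma_k\le Ct^2$.

For the lower bound, the array $\psi_l=\gamma_l+C|l-k|^2/N^2-C't^2$ is coordinatewise convex and nonpositive on a cube of side $O(Nt)$ about $k$. Choose $l$ within $CNt$ of $k$ with $\psi_l\ge-Ct^2$. Convexity over the vertices with coordinates $k_j$ or $2l_j-k_j$ gives $\psi_l\le2^{-d}\psi_k$. Thus $\gamma_k\ge-Ct^2$. Convexity along coordinate lines now gives $|\Delta_j\gamma_k|\le Ct/N$.

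**Step 7: iteration.** By (A.10) and Step 6, $\mathcal C(t_0)$ holds on $I(0.9\rho)$. If $\mathcal C(t)$ holds with $t\ge r$, then (A.12) with $\ell=Mt$ and (2.1) give
$$\|u\|_w^2\lesssim t^d\nu^2\Lambda^2(t/r)^q\le n^{-c}t^{2q+d}.$$
Step 6 then gives $\mathcal C(\max\{r,n^{-c'}t\})$ on a slightly smaller cube. A bounded number of steps, each removing a small fixed fraction of $\rho$, yields $\mathcal C(r)$ on $I(0.8\rho)$.

Now take $\ell=Mr$. The identity $u=Su$ and the Cauchy–Schwarz inequality give $|u(z)|\lesssim K^{d/2}\|u\|_w\lesssim\nu\Lambda^{d/2+1}$ on $I(0.7\rho)$. One more use of Step 6 shows that
$$\mathcal C(t_*)\ \text{holds and}\ |u|+|G|\lesssim\nu\Lambda^{d/2+1}\quad\text{on }I(\rho/2).\tag{A.18}$$
So (A.12) holds with $t=t_*$, for all $z\in I(\rho/4)$ and $Mr\le\ell\le\rho^2$. By (A.5),
$$\mathbf E\Gamma_n\lesssim\ell^d(\eta\nu^2+K^{-2s}).\tag{A.19}$$

The symbols of $P$ and $\Pi_K$ differ on $O(\eta K^d)$ frequencies. Parseval's identity, (A.4) and (C2) therefore give
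$$\mathbf E\{G(x)-Z_n(x)\}^2\lesssim\eta\nu^2,\qquad x\in I(\rho).\tag{A.20}$$
Hence $\mathbf E\int_{I(r)}R_n^2dx\lesssim r^d(\eta\nu^2+K^{-2s})$. Covering $U_0$ by $O(r^{-d})$ such cubes proves (a). $\square$

### A.4 Proof of Lemma 3.1(b)

From now on $a>2/(2s+d)$, so $K^{-s}\le n^{-c}\nu$. Put $f=m_N-m^\circ=G+u$. We first show, for general weights, that on $\mathcal E$,
$$u(z)=Hf(z)+O(\nu/\Lambda),\qquad z\in I(\rho/4).\tag{A.21}$$

Take $\ell=Mr$ and $\phi=\nu\Lambda^{d+3}K^{-d}P(z,\cdot)$. By (A.4) and (A.14), the bound (A.7) applies to $\mathcal W\phi$. Since $[\phi]=w[\mathcal W\phi]$, the product rule gives $|\Delta_j^q[\phi]|\lesssim\Lambda^{-1}N^{-q}w$. By (A.13), both arrays $-w\gamma\pm[\phi]$ are admissible. Therefore
$$|\langle Y-m_N,\phi\rangle_n|\le\Psi+n^{-2}\lesssim r^d\nu^2\Lambda^2,$$
which means that $\langle Y-m_N,P(z,\cdot)\rangle_n=O(\nu/\Lambda)$. By (A.6) and (A.18), this inner product equals $p_0\{G(z)-Pf(z)\}+O(n^{-c}\nu)$. Thus $Pf(z)=G(z)+O(\nu/\Lambda)$.

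Next, $f-Qf=u-Qu$. Apply Property 3.2 with constant weight to $\gamma$ restricted to $I(\rho/2)$, as in (A.17). The remaining coefficients contribute $O(n^{-\infty})$ at $z$. This gives $(f-Qf)(z)=O(\nu/\Lambda)$, and (A.21) follows.

Now let $V_i=1$ and $F=p_0^{-1}\langle f,H(x_0,\cdot)\rangle_n$. By (A.6) and (A.21), $\mathbf E\{u(x_0)-F\}^2\lesssim\nu^2/\Lambda^2$. Given $\mathbb X$, the vector of fitted values is the Euclidean projection of $Y$ on a closed convex set. Hence $F$ is a Lipschitz function of $(\xi_1,\dots,\xi_n)$, with constant $Cn^{-1/2}\|H(x_0,\cdot)\|_n$. A Poincaré inequality passes to product measures with the same constant, so
$$\mathbf E\operatorname{Var}(F\mid\mathbb X)\lesssim n^{-1}\int H(x_0,\cdot)^2\lesssim\eta\nu^2 .$$
Together with (A.20), this proves (b). $\square$

### A.5 Proof of Lemma 3.1(c) and (d)

Let $h=l/N$, where $l\in\mathbb Z^d$ and $|h|_\infty\le r$. Let $w$ have center $x_0$ and scale $\ell\in[Mr,\rho^2]$.

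**Step 1: shifting coefficients.** Let $|\alpha|\le5L_N$, with $\alpha$ supported where $k/N\in I(\rho)$. We claim that
$$\|B(\alpha_{\cdot+l})-(B\alpha)(\cdot+h)\|_\Omega\le n^{-c}\|B\alpha\|_\Omega,\qquad\Omega\in\{w,W\}.\tag{A.22}$$
These polynomials and their derivatives are $O(n^{-\infty})$ outside $I(2\rho)$. We may thus integrate over $U$ only, and use (A.15) for derivatives in $x$.

Let $F=B\alpha$, and let $F^+$ result from shifting the $j$th index by one. Lowering the degree by one in that coordinate gives the exact identity
$$F^+-F=N^{-1}\partial_{x_j}F+N^{-1}x_j\partial_{x_j}(F^+-F).$$
Since $K/N=r$, it follows that $\|F^+-F\|_\Omega\lesssim r\|F\|_\Omega$. The last term of the identity then has norm $O(r^2)\|F\|_\Omega$. Taylor's formula gives
$$\|F^+-F(\cdot+\mathbf e_j/N)\|_\Omega\lesssim r^2\|F\|_\Omega,$$
where $\mathbf e_j$ is the $j$th unit vector. The same bound holds for a step in the opposite direction.

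Telescope over the at most $dNr$ steps. Translations by $O(r)$ are uniformly bounded in these norms. The total error is therefore $O(Nr^3)=O(\Lambda r)$ times the largest norm of an intermediate polynomial. The same bound for partial shifts shows that this largest norm is $O(\|F\|_\Omega)$. This proves (A.22).

**Step 2: a translated sample.** Let $p_*=\min_{I(3\rho)}p$. Construct independent pairs $(X_i,\tilde X_i)$ as follows. With probability $p_*|I(2\rho)|$, take $X_i$ uniform on $I(2\rho)$ and $\tilde X_i=X_i+h$. Otherwise draw them from the normalized remainders $p-p_*1_{I(2\rho)}$ and $p-p_*1_{I(2\rho)+h}$. Use the same $\xi_i$ and $V_i$ in both samples.

The two samples have the same law. Tildes will mark quantities computed from the second one, and we work on $\mathcal E\cap\tilde{\mathcal E}$. The function $m^\circ$ is common to both.

For $x,y\in I(4\rho)$, translation by $h$ changes the difference of their angles by $O(r\rho)$. By (A.4), for $T\in\{P,H,S\}$,
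$$|T(x+h,y+h)-T(x,y)|\lesssim\rho\Lambda K^d(1+\tau|x-y|)^{-J}+O(n^{-\infty}).\tag{A.23}$$
The unnormalized remainder densities are $O(n^{-c})$ on $I(\rho)$, and $\sigma$ is Hölder continuous. A variance computation therefore gives
$$\mathbf E\{T\tilde e(x+h)-Te(x)\}^2\lesssim n^{-c}\nu^2,\qquad x\in I(\rho/8).\tag{A.24}$$

**Step 3: comparing the two fits.** Define $\delta_h=f-\tilde f(\cdot+h)$ and $\Xi=S\tilde e(\cdot+h)-Se$ on $I(\rho/8)$, and set both to zero elsewhere. Put
$$\zeta_k=([f]_k-[\tilde f]_{k+l})1\{k/N\in I(\rho/4)\},\qquad v_1=B(w\zeta),\qquad v_2=B\{(w\zeta)_{\cdot-l}\}.$$
By (A.16), (A.18) and (A.22),
$$\|v_1\|_W\lesssim\ell^{d/2}\nu\Lambda^C,\qquad\|B\zeta-\delta_h\|_w+\|v_2-v_1(\cdot-h)\|_W\le n^{-c}\ell^{d/2}\nu.\tag{A.25}$$

On $I(\rho/8)$, the array $\zeta$ satisfies the bounds of $\mathcal C(t_*)$, by (A.18) and by (A.7) for $G$ and $\tilde G$. For $0\le\kappa\le1$, the product rule gives there
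$$\begin{aligned}\Delta_j^q\{\hat\beta-\tfrac12w(\zeta+\kappa\gamma)\}={}&\{1-\tfrac12(1+\kappa)w\}\Delta_j^q\hat\beta+\tfrac12w\,\Delta_j^q[\tilde m_N]_{\cdot+l}\\&+\tfrac12w\big\{\kappa\Delta_j^q[g]+\Delta_j^q[m^\circ]-\Delta_j^q[m^\circ]_{\cdot+l}+O(N^{-q}t_*/\ell)\big\}.\end{aligned}$$
By (A.8) and (A.9), this is nonnegative for $\kappa=C(t_*/\ell+n^{-c})$. Elsewhere $w$ is negligible. Hence $-\frac12w(\zeta+\kappa\gamma)$ is admissible.

In the same way, $\frac12\{(w\zeta)_{\cdot-l}-\kappa w_{\cdot-l}\tilde\gamma\}$ is admissible for the second sample. Adding the two inequalities (A.11) gives
$$\langle\tilde Y-\tilde m_N,v_2\rangle_{\tilde n}-\langle Y-m_N,v_1\rangle_n\le\kappa(\Psi+\tilde\Psi)+4n^{-2},$$
where $\tilde\Psi$ uses the weight centered at $x_0+h$.

Use (A.6) and (A.25), and change variables in the first term. The density of $\mu$ changes by a factor $1+O(r)$. The left side becomes
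$$p_0\int v_1\,B\zeta+\int v_1\Xi+O(n^{-c}\ell^d\nu^2).$$
By (A.16), (A.25) and (A.12),
$$\|\delta_h\|_w^2\lesssim\|\Xi\|_w^2+\kappa(\Gamma_n+\tilde\Gamma_n)+n^{-c}\ell^d\nu^2 .$$
Taking expectations and using (A.19) and (A.24),
$$\mathbf E\|\delta_h\|_w^2\lesssim(\eta t_*/\ell+n^{-c})\,\ell^d\nu^2.\tag{A.26}$$

**Step 4: averaging over translations.** Let $\operatorname{av}_h$ denote the average over all the allowed $h$. On $I(\rho/4)$, the identity $u=Su$ and (A.18) give $|\nabla u|\lesssim K\nu\Lambda^C$. So $u$ varies by $O(n^{-c}\nu)$ over a grid cell. By (A.12) and (A.19), with center $x$ and scale $Mr$,
$$\operatorname{av}_h\mathbf Eu(x+h)^2\lesssim\eta\nu^2,\qquad x\in I(\rho/8).$$
Now $u(x)=\delta_h(x)+\tilde u(x+h)+\tilde G(x+h)-G(x)$, and $\tilde u$ has the same law as $u$. With (A.24),
$$\mathbf Eu(x)^2\lesssim\eta\nu^2+\operatorname{av}_h\mathbf E\delta_h(x)^2.\tag{A.27}$$

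For (c), take $\ell=Mr$. Apply (A.21) to both samples and use (A.23) to get
$$\delta_h(x_0)=H\delta_h(x_0)+G(x_0)-\tilde G(x_0+h)+O(\nu/\Lambda).$$
By (A.5), $|H\delta_h(x_0)|^2\lesssim\eta K^d\|\delta_h\|_w^2$. Since $Kr=\Lambda$ and $t_*/r=\Lambda^{-1/2}\log\Lambda$, equation (A.26) gives
$$\mathbf E\delta_h(x_0)^2\lesssim\nu^2\{\Lambda^{d-5/2}(\log\Lambda)^3+\Lambda^{-2}\}.$$
Together with (A.27) and (A.20), this proves (c).

For (d), take $\ell=\rho^2$, so that $t_*/\ell\le\rho$. By (A.26), the mean of $\operatorname{av}_h\mathbf E\delta_h(x)^2$ over $I(\rho^2)$ is $O(n^{-c}\nu^2)$. By Markov's inequality, this function exceeds $\eta\nu^2$ on a fraction at most $O(n^{-c/2})$ of that cube. Use (A.27) and (A.20), and cover $U_0$ by $O(\rho^{-2d})$ such cubes. $\square$

### A.6 Proofs of Theorems 3.1–3.3

Parseval's identity gives $\mathbf EZ_n(x)^2\lesssim\nu^2$ on $U_0$. Theorem 3.1 now follows from Lemma 3.1(a).

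For the other theorems, take $x_0=x$, which may vary with $n$. By (A.20), we may replace $Z_n(x)$ by $G(x)=\sum_iV_ig_i$, where
$$g_i=(np_0)^{-1}\varepsilon_iP(x,X_i)1\{X_i\in I(3\rho)\}.$$
Let $\hat P$ be the symbol of $P$. Then
$$\int P(x,\cdot)^2=\sum_\omega\hat P(\omega)^2\prod_j\cos^2(\omega_j\theta_j)\sim\frac{2^{-d}\pi^{d/2}K^d}{\Gamma(1+d/2)} .$$
Here the oscillating terms are $O(n^{-\infty})$ by summation by parts, because $x$ stays away from the boundary. By (A.4) and (C2),
$$\sum_i\mathbf Eg_i^2\sim\frac{\sigma^2(x)}{np_0}\int P(x,\cdot)^2\sim\sigma_n^2(x),\qquad\sum_i\mathbf Eg_i^4\lesssim\nu^6=o\{\sigma_n^4(x)\}.$$
Lyapunov's theorem gives $\sum_ig_i/\sigma_n(x)\to N(0,1)$ in distribution. Chebyshev's inequality shows that both $\sum_ig_i^2$ and $\sum_i\mathbf E(g_i^2\mid\mathbb X)$ equal $\sigma_n^2(x)\{1+o_P(1)\}$.

Parts (a) and (b) of Theorem 3.2 follow from Lemma 3.1(c) and (d), since the remainder has second moment $o(\sigma_n^2)$. Part (c) follows from Lemma 3.1(b), since $\mathbf E(g_i\mid\mathbb X)=0$.

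Finally, applying Lemma 3.1 to both fits gives
$$m_N^*(x)-m_N(x)=\sum_i(V_i-1)g_i+o_P\{\sigma_n(x)\}.$$
By Markov's inequality, the remainder is also $o_P\{\sigma_n(x)\}$ conditionally on the data, in probability. Given the data, the sum has variance $\sum_ig_i^2$, and its Lyapunov ratio tends to zero in probability. Its standardized conditional law therefore tends to $N(0,1)$ in probability. Theorem 3.2(b) and continuity of the normal distribution function give Theorem 3.3. $\square$
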